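# An $L^{9/4}/\varepsilon$ lower bound for a Liu–Storey projection method in convex minimization, sharp under a strong safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahdi and Shiker proved global convergence of a Liu–Storey projection method for Lipschitz monotone equations, and also presented it as a method for unconstrained minimization. We determine how far this result can be strengthened for a convex function with an $L$-Lipschitz gradient and a minimizer within distance $R$. The parameters of the method are fixed, $L$ is large, and the tolerance $\varepsilon$ is small enough in terms of $L$ and $R$. For every choice of parameters, some such function on $\mathbb R^3$ forces $\Omega(L^{9/4}R/\varepsilon)$ iterations. If the descent parameter $\lambda$ and the safeguard parameter $\theta$ satisfy $\lambda\theta>1$, a matching upper bound holds in every dimension. Over all directions that obey the descent and boundedness conditions of Mahdi and Shiker, the exact worst-case order is $L^{5/2}R/\varepsilon$. Gradient descent needs only $O(LR/\varepsilon)$ iterations.

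**Keywords:** Projection Algorithm, Monotone Equations, Conjugate Gradient Method, Convex Minimization, Worst-Case Complexity.

## 1. Introduction

Consider the system
$$F(x)=0,\qquad x\in\mathbb R^n,\tag{1.1}$$
where $F$ is continuous and monotone. The technique of Solodov and Svaiter [2] searches along a direction $d_k$ for a point $z_k=x_k+\alpha_kd_k$ with $F(z_k)^T(x_k-z_k)>0$. It then projects $x_k$ onto the hyperplane through $z_k$ with normal $F(z_k)$:
$$x_{k+1}=x_k-t_kv_k,\qquad v_k=F(z_k),\qquad t_k=\frac{v_k^T(x_k-z_k)}{\|v_k\|^2}.\tag{1.2}$$
This step has been combined with spectral directions [3] and conjugate gradient directions [4, 5].

Mahdi and Shiker [1] use a safeguarded form of the Liu–Storey (LS) formula [6]. With $F_k=F(x_k)$ and parameters $\lambda,\theta,r>0$, it is $d_0=-\lambda F_0$ and
$$d_k=-\lambda F_k+\frac{(F_k^Tw_k)d_{k-1}-(F_k^Td_{k-1})w_k}{D_k},\qquad w_k=F_k-F_{k-1}+r\alpha_{k-1}d_{k-1},\tag{1.3}$$
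$$D_k=\max\{\theta\|d_{k-1}\|\|w_k\|,\ d_{k-1}^Tw_k,\ -d_{k-1}^TF_{k-1}\}.$$
The signs and indices printed in [1] are not consistent, and (1.3) is the reading under which Lemma 3.1 of that paper holds. The step length is found by backtracking until
$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2,\tag{1.4}$$
where $\sigma>0$ stands for the product of constants in their rule. The fraction in (1.3) is orthogonal to $F_k$ and has norm at most $2\|F_k\|/\theta$, so
$$F_k^Td_k=-\lambda\|F_k\|^2,\qquad \lambda\|F_k\|\le\|d_k\|\le m\lambda\|F_k\|,\qquad m=1+\frac2{\lambda\theta}.\tag{1.5}$$
From (1.5), they deduce $\liminf\|F_k\|=0$.

In [1] the algorithm is introduced through the problem of minimizing a smooth function $f$. The mapping $F=\nabla f$ is monotone exactly when $f$ is convex, and we ask what the method costs in that case. Let $L$ be a Lipschitz constant of $F$, $R$ a bound on the initial distance to a minimizer, and $\varepsilon$ the tolerance on $\|F\|$. Put
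$$K=L/\sigma,\qquad X=LR/\varepsilon.$$

The standard argument for projection methods sums the squared steps and gives $O(K^2X^2)$ iterations; compare [2, 7]. Gradient descent with step $1/L$ needs $O(X)$ iterations [8]. Rates that exploit a convex objective are known for relative-error proximal methods [9] and for the extragradient method with short steps [10]. Worst-case analyses of gradient and conjugate gradient methods with exact line search appear in [11, 12]. These works do not treat the step (1.2) with the search (1.4), which imposes no decrease condition on $f(x_k)$.

We prove the following bounds on the number of iterations. They assume that $K$ is large. The upper bounds hold in every dimension, and the lower bounds hold in $\mathbb R^3$ once $X$ exceeds a constant multiple of $\sqrt K$.

| Directions | Upper bound | Lower bound |
|---|---|---|
| all rules satisfying (1.5) | $O(K^{3/2}X)$ | $\Omega(K^{3/2}X)$, for one fixed linear rule |
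| (1.3), any parameters | $O(K^{3/2}X)$ | $\Omega(K^{5/4}X)$ |
| (1.3), $\lambda\theta>1$ | $O(K^{5/4}X+K^{7/2})$ | $\Omega(K^{5/4}X)$ |

Thus, for $\lambda\theta>1$ and $X\ge K^{9/4}$, the worst case has order exactly $L^{9/4}R/(\sigma^{5/4}\varepsilon)$. The experiments in [1] use $\theta=2$, for which the condition is $\lambda>1/2$. No argument based only on (1.5) can reach this order. We know of no earlier version of these bounds.

The loss against gradient descent has two sources. Steps that barely pass (1.4) cost a factor $K$. In addition, occasional long trial steps turn the slope of a valley into an oscillation across it, and this holds the residual $K^{1/4}$ times above the slope.

Section 2 states the algorithm. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2. Projection Based Method

We apply the method, without constraints, to
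$$\min_{x\in\mathbb R^n}f(x),\qquad F=\nabla f.\tag{2.1}$$

**2.1. Algorithm:**

1. Choose $x_0$, positive numbers $\lambda,\theta,r,\sigma,\bar\alpha,\varepsilon$, and $\rho\in(0,1)$. Set $k=0$.
2. Stop if $\|F_k\|\le\varepsilon$. Otherwise compute $d_k$ from (1.3).
3. Take for $\alpha_k$ the largest of $\bar\alpha,\bar\alpha\rho,\bar\alpha\rho^2,\dots$ that satisfies (1.4), and put $z_k=x_k+\alpha_kd_k$.
4. Stop if $\|F(z_k)\|\le\varepsilon$. Otherwise compute $x_{k+1}$ from (1.2).
5. Increase $k$ by one and go to step 2.

Let $N$ be the number of completed iterations, so that $\|F_k\|>\varepsilon$ and $\|v_k\|>\varepsilon$ for $k<N$. The *general scheme* is the same algorithm with arbitrary directions satisfying (1.5). We write $h_k=\|z_k-x_k\|$ and $\hat d_k=d_k/\|d_k\|$.

The letters $C,c,K_0$ denote positive constants that depend only on $\lambda,\theta,\rho,r/\sigma$ and $\sigma\bar\alpha$. The values of $C$ and $c$ may change from line to line.

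For $a,b>0$, replace $f(x)$ by $f(ax)/(ab)$ and $(\sigma,r,\bar\alpha,\varepsilon)$ by $(a\sigma/b,\,ar/b,\,b\bar\alpha/a,\,\varepsilon/b)$. This turns a run $\{x_k\}$ into the run $\{x_k/a\}$ and preserves $K$, $X$, $N$ and all constants. We may therefore give $L$ and $\varepsilon$ any convenient values.

## 3. Global Complexity Bounds

We make two assumptions.

- **B1.** $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.
- **B2.** $f$ is convex and $F$ is $L$-Lipschitz, where $L\ge\max\{\sigma,1/(\lambda\bar\alpha)\}$.

The condition on the size of $L$ holds whenever $K\ge K_0$. By [13, Theorem 2.1.5], B2 implies
$$(F(x)-F(y))^T(x-y)\ge\|F(x)-F(y)\|^2/L.\tag{3.1}$$

**3.1. Lemma:** *Under B2, the line search of the general scheme is finite. For $k<N$ and every $u\in\mathbb R^n$,*
$$\sigma h_k^2\le t_k\|v_k\|^2,\qquad t_*:=\frac{\rho^2\sigma}{9m^2L^2}\le t_k\le\frac1\sigma,\tag{3.2}$$
$$\|x_{k+1}-u\|^2=\|x_k-u\|^2-2t_kv_k^T(z_k-u)-t_k^2\|v_k\|^2.\tag{3.3}$$

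**Proof:** If $\alpha\|d_k\|\le\|F_k\|/(2mL)$, then
$$-F(x_k+\alpha d_k)^Td_k-\sigma\alpha\|d_k\|^2\ge\lambda\|F_k\|^2-2L\alpha\|d_k\|^2\ge0.$$
So the search is finite. Either $h_k>\rho\|F_k\|/(2mL)$, or $\alpha_k=\bar\alpha$ and $h_k\ge\|F_k\|/L$. In both cases $\|v_k\|\le\|F_k\|+Lh_k\le3mLh_k/\rho$.

Multiplying (1.4) by $\alpha_k$ gives $\sigma h_k^2\le t_k\|v_k\|^2$, and hence $t_k\ge t_*$. Since $t_k\|v_k\|\le h_k$, it also gives $t_k\le1/\sigma$. Expanding the square and using $v_k^T(x_k-z_k)=t_k\|v_k\|^2$ proves (3.3). $\square$

Next we show that a Moreau envelope of $f$ decreases at every step. The use of the envelope as a potential follows Davis and Drusvyatskiy [14]. Splitting the run into two halves is the device of [8].

**3.2. Lemma:** *Assume B1 and B2, and let $N\ge2j\ge2$ in the general scheme. Then there are an index $k_0<2j$ and a point $u$ with*
$$x_{k_0}-u=\frac{F(u)}\sigma,\qquad\|F(u)\|\le\frac{2R}{t_*j},\qquad\|v_{k_0}\|\le\frac{\sqrt{6K}\,R}{t_*j}.$$

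**Proof:** Let $\Psi(x)=\min_u\{f(u)+\frac\sigma2\|x-u\|^2\}$, and let $u_k$ attain the minimum for $x=x_k$. The function $\Psi$ is convex, $\Psi(x^*)=\min\Psi=f(x^*)$, and
$$g_k:=\nabla\Psi(x_k)=\sigma(x_k-u_k)=F(u_k).$$
Put $E_k=\Psi(x_k)-f(x^*)$. Using $u_k$ as a competitor in $\Psi(x_{k+1})$, we get from (3.3) and (3.2)
$$E_k-E_{k+1}\ge\sigma t_k\Big[v_k^T(z_k-u_k)+\frac\sigma2h_k^2\Big].$$
By (3.1),
$$v_k^T(z_k-u_k)\ge\frac{\|v_k-g_k\|^2}L+g_k^T(z_k-u_k)\ge\frac{\|v_k-g_k\|^2}L+\frac{\|g_k\|^2}\sigma-h_k\|g_k\|.$$
Since $h_k\|g_k\|\le\frac\sigma2h_k^2+\frac1{2\sigma}\|g_k\|^2$, it follows that
$$E_k-E_{k+1}\ge t_*Q_k,\qquad Q_k=\tfrac12\|g_k\|^2+\tfrac1K\|v_k-g_k\|^2.\tag{3.4}$$

Taking $u=x^*$ in (3.3) shows $\|x_k-x^*\|\le R$, so $E_k\le R\|g_k\|$ by convexity. Then (3.4) gives $E_k-E_{k+1}\ge t_*E_k^2/(2R^2)$. Hence $1/E_k$ grows by at least $t_*/(2R^2)$ per step until $E_k$ vanishes, and $E_j\le2R^2/(t_*j)$.

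Summing (3.4) over $j\le k<2j$ yields an index $k_0$ with $Q_{k_0}\le2R^2/(t_*j)^2$. Take $u=u_{k_0}$. The bound on $v_{k_0}$ follows from the Cauchy–Schwarz inequality, which gives $\|v_k\|^2\le(2+K)Q_k\le3KQ_k$. $\square$

**3.3. Theorem:** *Under B1 and B2, the general scheme, and in particular Algorithm 2.1, satisfies*
$$N\le1+45\,m^2\rho^{-2}K^{3/2}X.$$

**Proof:** Let $j=\lceil\sqrt{6K}R/(t_*\varepsilon)\rceil$. If $N\ge2j$, Lemma 3.2 gives $\|v_{k_0}\|\le\varepsilon$ with $k_0<N$, which is impossible. So $N\le2j-1$. Finally, $R/(t_*\varepsilon)=9m^2\rho^{-2}KX$. $\square$

The improvement for $\lambda\theta>1$ rests on a property of (1.3) that (1.5) does not express. A vector nearly orthogonal to the recent residuals is also nearly orthogonal to $d_k$, up to a term caused by the shift $r$.

**3.4. Lemma:** *Let $q=1/(\lambda\theta)<1$ and $1\le J\le k<N$ in Algorithm 2.1. Suppose that $\gamma\in\mathbb R^n$ satisfies $|\gamma^TF_l|\le\mu\|F_l\|$ for $k-J\le l\le k$. Then*
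$$|\gamma^T\hat d_k|\le C\mu+C\|\gamma\|\Big(q^J+\sum_{l=k-J}^{k-1}q^{k-l}r\alpha_l\Big).$$

**Proof:** Let $k-J<l\le k$ and $y_l=F_l-F_{l-1}$. The multiple of $d_{l-1}$ in $w_l$ cancels in the numerator of (1.3), so
$$d_l=-\lambda F_l+\big[(F_l^Ty_l)d_{l-1}-(F_l^Td_{l-1})y_l\big]/D_l.$$
We have $\|y_l\|\le\|w_l\|+r\alpha_{l-1}\|d_{l-1}\|$. Also $D_l\ge\theta\|d_{l-1}\|\|w_l\|$ and $D_l\ge\lambda\|F_{l-1}\|^2$. With (1.5), these give
$$b_l:=\|y_l\|\|F_{l-1}\|/D_l\le q+mr\alpha_{l-1}\le C.$$

Put $a_l=|\gamma^Td_l|/(\lambda\|F_l\|)$, which is always at most $m\|\gamma\|$. Since $|\gamma^Ty_l|\le\mu(2\|F_{l-1}\|+\|y_l\|)$,
$$a_l\le\mu+b_la_{l-1}+m(2/\lambda+b_l)\mu\le qa_{l-1}+C\mu+m^2r\alpha_{l-1}\|\gamma\|.$$
Iterate this $J$ times and use $|\gamma^T\hat d_k|\le a_k$. $\square$

We will compare the iterates with the gradient flow. The first two assertions of the next lemma are classical [15]. The third says that the flow cannot turn without slowing down.

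**3.5. Lemma:** *Under B2, let $Y'(s)=-F(Y(s))$ for $s\ge0$, and put $G(s)=F(Y(s))$. Then $\|G\|$ is nonincreasing. For $a<b$, we have $f(Y(a))-f(Y(b))=\int_a^b\|G\|^2ds$ and*
$$\int_a^b\|G(s)-G(a)\|^2ds\le(b-a)\big(\|G(a)\|^2-\|G(b)\|^2\big).\tag{3.5}$$

**Proof:** By monotonicity, $\|Y(s+h)-Y(s)\|$ is nonincreasing in $s$. Dividing by $h$ and letting $h\downarrow0$ proves the first assertion. The second is the chain rule. By convexity,
$$G(a)^T\int_a^bG\,ds=G(a)^T(Y(a)-Y(b))\ge\int_a^b\|G\|^2ds.$$
Hence the left side of (3.5) is at most $(b-a)\|G(a)\|^2-\int_a^b\|G\|^2ds$, and (3.5) follows. $\square$

**3.6. Theorem:** *Assume B1, B2 and $\lambda\theta>1$. Then Algorithm 2.1 satisfies*
$$N\le C\big(K^{5/4}X+K^{7/2}\big).$$

**Proof:** Scale so that $L=\varepsilon=1$. Then $\sigma=1/K$ and $R=X$, and for $k<N$
$$\|F_k\|>1,\qquad\|v_k\|>1,\qquad c/K\le t_*\le t_k\le K,\qquad h_k^2\le Kt_k\|v_k\|^2.\tag{3.6}$$
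Let $\eta\in(0,\frac12]$ be a number to be fixed at the end. Until then, no constant depends on $\eta$. Set
$$\delta=\eta K^{-1/4},\quad j=\Big\lceil\frac{2X}{t_*\delta}\Big\rceil,\quad J=\lceil\sqrt K\rceil,\quad\Lambda=3K^2,\quad T=J\Lambda.$$
It suffices to prove $N\le2j+T/t_*$. Suppose the contrary.

Lemma 3.2 gives $k_0<2j$ and $u$ with $\|F(u)\|\le\delta$ and $\|x_{k_0}-u\|\le K\delta$. Define times by $s_{k_0}=0$ and $s_{k+1}=s_k+t_k$. Then $s_N>T$. Let $k_1<N$ be the last index with $s_{k_1}\le T$, so that $s_{k_1}>T-K\ge T/2$. Sums without limits run over the indices $k_0,\dots,k_1-1$.

Let $Y$ be the gradient flow with $Y(0)=u$. Then $\|G(s)\|\le\delta$ for all $s\ge0$. Put $p_k=x_k-Y(s_k)$.

*Step 1: distance to the flow.* On $[s_k,s_{k+1}]$ let $x(s)=x_k-(s-s_k)v_k$. By (3.1), (1.2) and $\|G\|\le\|v_k\|/2$,
$$\begin{aligned}\frac d{ds}\tfrac12\|x(s)-Y(s)\|^2&=-(v_k-G)^T(z_k-Y)-(v_k-G)^T(x(s)-z_k)\\&\le-\tfrac14\|v_k\|^2-(s_{k+1}-s)\|v_k\|^2+h_k|G^T\hat d_k|+\tfrac12(s-s_k)\|v_k\|^2.\end{aligned}$$
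Integration gives
$$\tfrac12\|p_{k+1}\|^2-\tfrac12\|p_k\|^2\le-\tfrac14t_k\|v_k\|^2-\tfrac14t_k^2\|v_k\|^2+h_k\int_{s_k}^{s_{k+1}}|G^T\hat d_k|\,ds.\tag{3.7}$$
By (3.6), the last term is at most $h_kt_k\delta\le\frac14t_k^2\|v_k\|^2+K\delta^2t_k$. Hence, for $k_0\le k\le k_1$,
$$\|p_k\|^2\le P^2:=3K\delta^2T,\qquad\text{and}\qquad P^2/\Lambda^2\le2\eta^2/K.\tag{3.8}$$

*Step 2: the residuals are nearly orthogonal to the flow.* For integers $i\ge0$, put $\gamma_i=G(i\Lambda)$ and $\omega_i=(\|\gamma_i\|^2-\|\gamma_{i+4}\|^2)^{1/2}$. Lemma 3.5 gives
$$\sum_{i\ge0}\omega_i^2\le4\delta^2,\qquad\int_{i\Lambda}^{(i+4)\Lambda}\|G-\gamma_i\|^2ds\le4\Lambda\omega_i^2.\tag{3.9}$$

Let $k_0\le l\le k_1$ with $s_l\in[(i+1)\Lambda,(i+3)\Lambda]$. By (3.8), (3.9) and the Cauchy–Schwarz inequality, the vector $Y(s_l\mp\Lambda)-x_l$ lies within distance $2\Lambda\omega_i+P$ of $\pm\Lambda\gamma_i$. Convexity, applied at $x_l$ and then at $Y(s_l)$, gives
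$$F_l^T(Y(s_l\mp\Lambda)-x_l)\le\big[f(Y(s_l\mp\Lambda))-f(Y(s_l))\big]+\big[f(Y(s_l))-f(x_l)\big]\le\Lambda\delta^2+\delta P.$$
Using both signs and $\|F_l\|>1$, we obtain
$$|\gamma_i^TF_l|\le\mu_i\|F_l\|,\qquad\mu_i=\delta^2+2\omega_i+2P/\Lambda.\tag{3.10}$$

*Step 3: so are the directions.* Let $k_0\le k<k_1$ and $s\in[s_k,s_{k+1})\cap[(i+2)\Lambda,(i+3)\Lambda)$. Each step lasts at most $K$, and $(J+1)K\le\Lambda$. Hence $k-J\ge k_0$, and (3.10) holds for $k-J\le l\le k$. Lemma 3.4 gives
$$|G(s)^T\hat d_k|\le\psi(s)+\chi_k,\tag{3.11}$$
where
$$\psi(s)=\|G(s)-\gamma_i\|+C(\mu_i+q^J\delta),\qquad\chi_k=C\delta\sum_{l=k_0}^{k-1}q^{k-l}r\alpha_l.$$
For $s<2\Lambda$ we set $\psi(s)=\delta$, and (3.11) holds trivially.

We have $q^{2J}\le C/K$ and $\Lambda\delta^2\le\eta^2T/K$. So (3.8) and (3.9) give
$$\int_0^{s_{k_1}}\psi^2ds\le C\Lambda\delta^2+CT\big(\delta^4+P^2/\Lambda^2+q^{2J}\delta^2\big)\le C\eta^2T/K.\tag{3.12}$$

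Next, $r\alpha_l\le C$. Since $r\le C/K$ and $h_l\ge\lambda\alpha_l$, (3.6) also gives $(r\alpha_l)^2\le Ct_l\|v_l\|^2/K$. Jensen's inequality for the geometric weights now yields
$$K^2\sum\chi_k^4\le CK^2\delta^4\sum(r\alpha_k)^4\le C\eta^4\sum t_k\|v_k\|^2.\tag{3.13}$$

*Step 4: contradiction.* By (3.6) and Young's inequality,
$$h_k\int_{s_k}^{s_{k+1}}\psi\,ds\le\tfrac18t_k^2\|v_k\|^2+2K\int_{s_k}^{s_{k+1}}\psi^2ds,$$
$$h_kt_k\chi_k\le\sqrt K\chi_k(t_k\|v_k\|)^{3/2}\le\tfrac18t_k^2\|v_k\|^2+CK^2\chi_k^4.$$
Insert (3.11) and these two bounds into (3.7), and sum. With (3.12), (3.13) and $\|p_{k_0}\|^2\le K^2\delta^2\le\eta^2T$, we find
$$\big(\tfrac14-C\eta^4\big)\sum t_k\|v_k\|^2\le C\eta^2T.$$
The sum is at least $s_{k_1}\ge T/2$. This is a contradiction when $\eta$ is a small enough constant. $\square$

## 4. Worst-Case Examples

Our examples reduce the method to a scalar recursion, which we construct first. Its orbit creeps down one wall of a valley, jumps over the floor, and is thrown back to its starting point. The auxiliary letters of this section are independent of those in Section 3.

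**4.1. Lemma:** *Let $S\ge4/(1-\rho)$ and $0<\eta\le1/32$, and let $\beta_*<1$ be a power of $\rho$. There is a convex function $H:\mathbb R\to\mathbb R$ with $\min H=0$, whose derivative is $S$-Lipschitz and satisfies $-1\le H'\le S+1-S\beta_*$, with the following property.*

*Start from $\ell_0=2$. Let $\beta_k$ be the largest integer power $\beta$ of $\rho$ with*
$$S+1-H'(\ell_k+\beta)\ge S\beta,\tag{4.1}$$
*and put*
$$\ell_{k+1}=\ell_k-\frac{\beta_k(S+1-u_k)u_k}{u_k^2+\eta},\qquad u_k=H'(\ell_k+\beta_k).\tag{4.2}$$
*Then:*

1. *$\beta_*\le\beta_k\le1$, and $|H'(\ell_k+\beta)|\ge1/4$ for every integer power $\beta\ge\beta_k$ of $\rho$.*
2. *The sequence $\{\ell_k\}$ is periodic. One period has at least $1/(S\beta_*^2)$ steps and total variation at most $4S+6$.*
3. *The sequence and a minimizer of $H$ lie in $[-2S-1,2]$.*

**Proof:** Under the stated bounds on $H'$, the value $\beta_*$ always satisfies (4.1). Every $\beta\ge1/\rho$ violates it, because $S+2<S/\rho$. Thus $\beta_*\le\beta_k\le1$.

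Provisionally let $H'=1$ on $(-\infty,0]$ and $H'=S+1-S\beta_*$ on $[1,\infty)$, with affine interpolation between them. Each step (4.2) then moves left by at least $S\beta_*^2/(S+2)$ and at most $S$. While $\ell_k\ge1$, we have $\beta_k=\beta_*$ and the move is at most $S\beta_*^2$. So at least $1/(S\beta_*^2)$ terms lie in $[1,2]$.

Let $\ell'$ be the first term that is at most $-1$. Then $\ell'>-1-S$. At $\ell'$ we have $\beta_k=u_k=1$, so the next term is $\ell''=\ell'-S/(1+\eta)\le\ell'-2$. Consequently
$$3+\frac S{1+\eta}\le2-\ell''\le2S+3.\tag{4.3}$$

Now change $H'$ to the left of $\ell''+2-\rho$. For a number $p\in[\frac14,1]$, let $H'=-p$ on $(-\infty,\ell''+1]$, and let it rise affinely to $1$ on $[\ell''+1,\ell''+2-\rho]$. The new slope is at most $2/(1-\rho)\le S$. The earlier steps used $H'$ only to the right of $\ell'$, so they are unchanged.

At $\ell''$ we have $\beta_k=1$, and the recursion moves right by
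$$M(p)=\frac{p(S+1+p)}{p^2+\eta}.$$
Here $M(1)=(S+2)/(1+\eta)<3+S/(1+\eta)$ and $M(\frac14)=(4S+5)/(1+16\eta)\ge2S+3$. By (4.3) and continuity, some $p\in[\frac14,1]$ gives $M(p)=2-\ell''$. This closes the orbit and proves assertions 2 and 3.

Finally, $1/\rho\ge2-\rho$. So $H'\ge1$ at all the points in assertion 1 except $\ell''+1$, where $H'=-p$. $\square$

**4.2. Theorem:** *Fix any values of the parameters. Let $L,R,\varepsilon$ satisfy $K\ge K_0$ and $X\ge C\sqrt K$. In each of the following cases there are a function $f$ on $\mathbb R^3$ and a point $x_0$ that satisfy B1 and B2 and give the stated bound.*

*(a) For Algorithm 2.1, $N\ge cK^{5/4}X$.*

*(b) For the general scheme with the rule*
$$d_k=-\lambda\big(I+\sqrt{m^2-1}\,E\big)F_k,\qquad E(\xi,a,b)=(a,-\xi,0),$$
*which satisfies (1.5), $N\ge cK^{3/2}X$.*

*During these iterations the residual also exceeds $\varepsilon$ at every rejected trial point.*

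**Proof:** Put $\psi=0$ in case (a) and $\psi=\arccos(1/m)$ in case (b). Define the constants
$$S_0=\frac4{1-\rho},\qquad S_1=\frac{S_0}{\rho^2},\qquad A=(S_1+1)(2S_1+3).$$
Scale so that $L=4(S_1+1)^2$ and $\varepsilon=1/5$. Then $1/\sigma$ and $\bar\alpha$ are constant multiples of $K$, and $R$ is a constant multiple of $X$.

*Step 1: parameters.* Call $\lambda\bar\alpha\rho^i/\cos\psi$, for $i\ge0$, the trial lengths. The largest has order $K$. For $K\ge K_0$ there is therefore a trial length $h^*$, of order $\sqrt K$, with
$$S:=\sigma(h^*)^2\in[S_0,S_1).$$
Let $h_*$ be the smallest trial length that is at least $2m(A+6)$. Then $h_*\le C$. Put $\beta_*=h_*/h^*$.

Let $\phi$ be the smallest positive solution of $\sin\phi\,\sin(\phi+\psi)=(S+1)/h^*$, and put
$$\delta=\sin\phi,\qquad\kappa=\frac1{h^*\cos(\phi+\psi)},\qquad\eta=\frac{\delta^2}{1+\kappa^2}.$$
The numbers $\phi,\kappa,\eta,\beta_*$ tend to zero as $K\to\infty$. We take $K_0$ so large that
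$$\beta_*<1,\quad\eta\le\tfrac1{32},\quad\kappa(2S_1+3)\le1,\quad\cos(\phi+\psi)\ge\tfrac1{2m},\quad(A+2)\cos\phi\ge A+1.$$
The equation for $\phi$ gives
$$\delta\le CK^{-1/4}\ \text{ in case (a)},\qquad\delta\le CK^{-1/2}\ \text{ in case (b)}.\tag{4.4}$$

*Step 2: the function.* Take $H$ from Lemma 4.1. Let $U(\xi)=\xi^2/2$ for $|\xi|\le1$ and $U(\xi)=|\xi|-\frac12$ otherwise. Let $\Pi(s)$ equal $0$ for $s\le-1$, $(s+1)^2/4$ for $|s|\le1$, and $s$ for $s\ge1$. Writing $\ell=b-\kappa a$, define
$$f(\xi,a,b)=\delta U(\xi)+H(\ell)+\Pi\big(a\cos\phi-H(\ell)\big).\tag{4.5}$$

The map $(s,s')\mapsto s'+\Pi(s-s')$ is convex and nondecreasing in $s'$, so $f$ is convex. Since $\kappa\le1$, $|H'|\le S+1$, $0\le\Pi'\le1$ and $\Pi'$ is $\frac12$-Lipschitz, the gradient of $f$ has Lipschitz constant at most
$$2S+\tfrac12\big(1+\sqrt2(S+1)\big)^2\le L.$$

Start from $x_0=(R/2,\,a_0,\,2+\kappa a_0)$ with $a_0=A+3$. The function $f$ is nonnegative, and it vanishes where $\xi=0$, $a=-2$ and $\ell$ minimizes $H$. This point lies within distance $R/2+C\le R$ of $x_0$. So B1 and B2 hold.

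We need the gradient in two regions:
$$F=g:=(\sin\phi,\cos\phi,0)\qquad\text{if }\xi\ge1,\ a\ge A+2,\ \ell\in[-2S-1,2],\tag{4.6}$$
$$F=\big(\delta U'(\xi),\,-\kappa H'(\ell),\,H'(\ell)\big)\qquad\text{if }a\le-2.\tag{4.7}$$
For (4.6), note that $H\le A$ on the given interval.

*Step 3: the orbit.* Write $x_k=(\xi_k,a_k,b_k)$. We claim that, as long as $\xi_k\ge R/4$,
$$b_k-\kappa a_k=\ell_k,\qquad a_k=a_0-\frac{\kappa(\ell_k-2)}{1+\kappa^2},\tag{4.8}$$
where $\{\ell_k\}$ is the sequence of Lemma 4.1. This is true for $k=0$. Suppose that it holds up to $k$ and that $\xi_k\ge R/4$.

Then $A+2\le a_k\le A+4$, and (4.6) gives $F_0=\dots=F_k=g$. In case (a), $w_k$ is parallel to $d_{k-1}$ when $k\ge1$, so the fraction in (1.3) vanishes. In both cases,
$$\|d_k\|=\frac\lambda{\cos\psi},\qquad\hat d_k=-\big(\sin(\phi+\psi),\cos(\phi+\psi),0\big).$$

Consider a trial point $z=x_k+\beta h^*\hat d_k$ with $\beta\ge\beta_*$. Its second coordinate is at most $A+4-h_*/(2m)\le-2$, and its value of $\ell$ is $\ell_k+\beta$. By (4.7) and $U'\le1$,
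$$-F(z)^T\hat d_k\le\frac{S+1-H'(\ell_k+\beta)}{h^*}.$$
Equality holds when $\beta\le1$, because the first coordinate of $z$ is then at least $R/4-h^*\ge1$. Here we use $X\ge C\sqrt K$.

The test (1.4) reads $-F(z)^T\hat d_k\ge S\beta/h^*$. It therefore fails for $\beta>1$ and coincides with (4.1) for $\beta_*\le\beta\le1$. So the search accepts $\beta_k$. By (4.7) and Lemma 4.1, the residual is at least $1/4$ at every trial point examined. Also $\|F_k\|=1$, so the algorithm does not stop.

Now $v_k=(\delta,-\kappa u_k,u_k)$ and
$$t_k=\frac{\beta_k(S+1-u_k)}{(1+\kappa^2)(u_k^2+\eta)}.$$
The projection changes $\xi$ by $-\delta t_k$, changes $a$ by $\kappa t_ku_k$, and changes $\ell$ by $-(1+\kappa^2)t_ku_k$. This is the recursion (4.2), and (4.8) holds for $k+1$.

*Step 4: counting.* Since $|u_k|\ge1/4$, we have $t_k\le4|\ell_{k+1}-\ell_k|$. One period therefore lowers $\xi$ by at most $4(4S+6)\delta$. It contains at least $1/(S\beta_*^2)=1/(\sigma h_*^2)\ge cK$ iterations.

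At least $cX/\delta$ periods pass before $\xi$ falls from $R/2$ to below $R/4$. Hence $N\ge cKX/\delta$, and (4.4) completes the proof. $\square$

Part (a) uses (1.3) only through the fact that $d_k=-\lambda F_k$ when $F_0=\dots=F_k$. It therefore holds for every direction rule with this property, under the same line search. Theorems 3.3, 3.6 and 4.2 together give the exact orders.

**4.3. Corollary:** *Let $n\ge3$ and $K\ge K_0$, and take the worst case over all problems satisfying B1 and B2.*

*(a) If $\lambda\theta>1$ and $X\ge K^{9/4}$, the worst-case number of iterations of Algorithm 2.1 is*
$$\Theta\Big(\frac{L^{9/4}R}{\sigma^{5/4}\varepsilon}\Big).$$

*(b) If $X\ge C\sqrt K$, the worst-case number of iterations over all directions satisfying (1.5) is*
$$\Theta\Big(\frac{L^{5/2}R}{\sigma^{3/2}\varepsilon}\Big).$$

## 5. Conclusions

On unconstrained convex problems with a Lipschitz gradient and a minimizer, the convergence theorem of [1] can be strengthened to an $O(1/\varepsilon)$ bound on the number of iterations. For large $L$ and small enough $\varepsilon$, no fixed choice of parameters brings the worst-case dependence on $L$ below $L^{9/4}$. That exponent is exact when $\lambda\theta>1$, while the conditions (1.5) alone give exactly $L^{5/2}$.

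The examples are tuned to $L$, $R$, $\varepsilon$ and the parameters, so they describe the worst case and not typical behaviour. Two questions remain open. For $\lambda\theta\le1$, we only know that the exponent of Algorithm 2.1 lies between $9/4$ and $5/2$. For $\lambda\theta>1$, we have not determined the exact order when $X<K^{9/4}$.
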